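# Nonnegative Low Rank Tensor Approximation from Approximations of the Unfoldings

Claude

*Autonomous unpublished manuscript*

**Abstract.** The squared error of the truncated higher-order SVD is at most the sum of the squared errors of the low rank approximations of the unfoldings. We ask whether this bound survives a nonnegativity constraint. For the nonnegative low rank tensor model of Jiang, Ng, Pan and Song it does not. Errors of size $\varepsilon$ in the unfoldings of a tensor of order $m$ guarantee only an error of order $\varepsilon^{1/m}$, and this exponent is sharp for every rank $r\ge4$. Restoring the bound up to a relative tolerance $\delta$ requires a rank polynomial in $1/\delta$. If the unfoldings are instead approximated with $r$ nonnegative factors, we construct a nonnegative Tucker decomposition of size $O(\log^r(1/\delta))$ that satisfies the bound with the classical constant, for tensors of any dimensions. We also show that rank $(\log(1/\delta))^{\Omega(r)}$ is necessary.

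## 1 Introduction

Images, videos and spectra are stored as nonnegative arrays, and a compressed version of such data should be nonnegative too. Large arrays are usually compressed by working with their matrix unfoldings. It is therefore useful to know what the unfoldings reveal about nonnegative approximation of the whole array.

Let $\mathcal A\in\mathbb R_+^{n_1\times\cdots\times n_m}$ with $m\ge3$, and let $\mathbf A_k$ be its $k$-th unfolding. The columns of $\mathbf A_k$ are the mode-$k$ fibers of $\mathcal A$. A Tucker decomposition has the form
$$\mathcal X=\mathcal S\times_1\mathbf U_1\times_2\cdots\times_m\mathbf U_m .$$
It is a *nonnegative Tucker decomposition* (NTD) [10] if $\mathcal S$ and all $\mathbf U_k$ are nonnegative. Its *size* is the largest number of columns of a factor $\mathbf U_k$. We say that a tensor has multilinear rank at most $r$ if all its unfoldings have rank at most $r$.

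Without sign constraints, the unfoldings determine the best error up to a factor $\sqrt m$. Indeed, the truncated higher-order SVD (HOSVD) $\mathcal Z$ is an orthogonal projection of $\mathcal A$, has multilinear rank at most $r$, and satisfies [7]
$$\|\mathcal A-\mathcal Z\|_F^2\le\sum_{k=1}^m\ \min_{\operatorname{rank}\mathbf X\le r}\|\mathbf A_k-\mathbf X\|_F^2. \tag{1}$$

Jiang, Ng, Pan and Song [9] introduced nonnegative low rank tensor approximation (NLRT), in which the approximating tensor is nonnegative and its factors may have any sign. They describe the feasible set as an intersection of $m$ sets, one for each unfolding. Each of these is the feasible set of the matrix problem of Song and Ng [11]. This description raises the following question.

> *If every unfolding of $\mathcal A$ has a good nonnegative low rank approximation, does $\mathcal A$ have one? In particular, is there a nonnegative version of (1)?*

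Later work on NLRT has concentrated on algorithms. Sultonov, Matveev and Budzinskiy [12] alternate HOSVD truncation with the removal of negative entries. Budzinskiy [5] proves local convergence and quasioptimality of inexact alternating projections under transversality assumptions.

For NTD, Zhou, Cichocki and Xie [13] use nonnegative matrix factorization (NMF) of the unfoldings. The error bound in [14, Proposition 3] measures the effect of a preliminary compression, but assumes that an optimal NTD is then computed. Obstacles to treating the modes separately were found by Cohen, Comon and Gillis [6] and by Alexandrov et al. [1]. For example, a tensor whose mode-$k$ fibers lie in a cone $C_k$ for every $k$ need not lie in the tensor product of these cones [1]. To our knowledge, no earlier result bounds the NLRT or NTD error in terms of the errors of the corresponding matrix problems.

### 1.1 Outline and Contributions

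In Section 2 we prove that, at equal ranks, (1) must be replaced by a Hölder inequality with sharp exponent $1/m$ (Theorem 1). We then give an algorithm that builds an NTD from NMFs of the unfoldings. In Section 3 we prove our main result: this NTD satisfies the analogue of (1) up to an additive error $\delta\|\mathcal A\|_F$, and its size is polylogarithmic in $1/\delta$ (Theorem 2). Section 4 contains lower bounds on the rank (Theorem 3), and Section 5 concludes.

**Table 1.** The worst-case multilinear rank needed for the analogue of (1), up to $\delta\|\mathcal A\|_F$, for fixed $m\ge3$ and $r\ge3$.

| Approximation of each unfolding | Approximation of the tensor | Rank needed |
|---|---|---|
| rank $r$ | any sign | $r$ suffices [7] |
| rank $r$, nonnegative entries | nonnegative | $(1/\delta)^{\Theta(1)}$ |
| NMF with $r$ factors | nonnegative | $(\log(1/\delta))^{\Theta(r)}$ |

In the last two rows, the upper bounds are attained by NTDs, and the lower bounds hold for all nonnegative tensors.

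## 2 Nonnegative Approximation from the Unfoldings

### 2.1 The Optimization Models

Fix $r\ge1$ and define
$$
\begin{aligned}
d(\mathcal A)&=\min\{\|\mathcal A-\mathcal X\|_F:\ \mathcal X\ge0,\ \operatorname{rank}\mathbf X_k\le r\text{ for all }k\},\\
d_k(\mathcal A)&=\min\{\|\mathcal A-\mathcal X\|_F:\ \mathcal X\ge0,\ \operatorname{rank}\mathbf X_k\le r\},\\
d_k^+(\mathcal A)&=\min\{\|\mathbf A_k-\mathbf W\mathbf H\|_F:\ \mathbf W,\mathbf H\ge0,\ \mathbf W\text{ has }r\text{ columns}\}.
\end{aligned}
$$
The first is the NLRT error of [9], with rank at most $r$ in place of rank exactly $r$. The second is the error of its $k$-th matrix problem, and the third is the NMF error of the $k$-th unfolding. Clearly $d_k\le d$ and $d_k\le d_k^+$.

**Theorem 1.** (i) *For every nonnegative tensor $\mathcal A$,*
$$d(\mathcal A)\le5(n_1+\cdots+n_m)\,\|\mathcal A\|_F^{1-1/m}\Big(\sum_kd_k(\mathcal A)^2\Big)^{1/(2m)}.$$

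(ii) *Let $r\ge4$ and $n_k\ge2^m+r-1$ for all $k$. There are nonnegative tensors $\mathcal A_t$, with a nonzero limit as $t\downarrow0$, and constants $c,C>0$ such that for all small $t>0$,*
$$\max_kd_k(\mathcal A_t)\le Ct^m\qquad\text{and}\qquad d(\mathcal A_t)\ge ct .$$

*Proof of (i).* Assume $\|\mathcal A\|_F=1$. Let $\mathcal Z$ be as in (1), and put
$$\varepsilon=\|\mathcal A-\mathcal Z\|_F,\qquad n=\sum_kn_k,\qquad t=(3\varepsilon)^{1/m}.$$
By (1), $\varepsilon^2\le\sum_kd_k(\mathcal A)^2$. Since $3\cdot3^{1/m}<5$, it suffices to show $d(\mathcal A)\le3nt$. If $nt>1$, the zero tensor does this.

Suppose $nt\le1$. Let $T$ be the operator that multiplies by $\mathbf I+t\mathbf 1\mathbf 1^T$ in every mode. Then $\|T\|\le\exp(nt)\le3$ and $\|T-I\|\le\exp(nt)-1\le2nt$.

Every entry of $T\mathcal A$ is at least $t^m$ times the sum of the entries of $\mathcal A$, hence at least $t^m=3\varepsilon$. Every entry of $T(\mathcal Z-\mathcal A)$ has absolute value at most $3\varepsilon$. Thus $T\mathcal Z\ge0$. This tensor has multilinear rank at most $r$, and $\|\mathcal A-T\mathcal Z\|_F\le\varepsilon+2nt\le3nt$. $\square$

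*Proof of (ii).* Padding with zero slices changes neither $d$ nor $d_k$, so assume $n_k=2^m+r-1$.

*Step 1: the tensor.* Let $N=2^m$ and $\alpha=(1-\cos(2\pi/N))/6<1/20$. First take $r=4$. Each mode has three *heavy* indices and $N$ *light* indices $\theta\in\mathbb Z_N$. Define a complex vector $z$ and real vectors $s_1,\dots,s_m$ on these indices as follows.

- On the heavy indices, $z$ takes the values $0$, $1/2$, $\mathrm i/2$, and $s_k=0$.
- On the light indices, $z(\theta)=\exp(2\pi\mathrm i\theta/N)$ and $s_k(\theta)=(-1)^{\lfloor\theta/2^{k-1}\rfloor}$.

With the convention $i_{m+1}=i_1$, set
$$\mathcal F(i_1,\dots,i_m)=1-\alpha-\operatorname{Re}\prod_kz(i_k)+\frac{\alpha}{2m}\sum_ks_k(i_k)\operatorname{Re}z(i_{k+1}).$$
For $r>4$, take the direct sum of this tensor with a diagonal tensor of side $r-4$ and diagonal entries $1$, and call the new indices heavy.

Let $\Lambda$ be the set of all-light tuples with $\theta_1+\cdots+\theta_m=0$ in $\mathbb Z_N$. The entries of $\mathcal F$ on $\Lambda$ lie in $[-3\alpha/2,-\alpha/2]$. The other all-light entries are at least $4\alpha$, and all remaining entries are nonnegative.

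The mode-$k$ fibers of $\mathcal F$ lie in the span of $1$, $\operatorname{Re}z$, $\operatorname{Im}z$, $s_k$ (extended by zero to the new indices) and the indicators of the new indices. This space has a basis $\mathbf U_k=[\mathbf B,\ s_k]$, where $\mathbf B$ spans the listed vectors other than $s_k$ and is the identity on the $r-1$ heavy rows. In the product of these bases, every term of $\mathcal F$ contains at most one of the factors $s_1,\dots,s_m$.

The columns of $\mathbf F_k$ with all-heavy indices form a matrix $\mathbf U_k\mathbf M_k$, and $\mathbf M_k$ has rank $r$. To see this, note that the three heavy values of $z$ are affinely independent in $\mathbb R^2$. Moreover, since $m\ge3$, the multi-affine functions
$$1,\qquad\operatorname{Re}\prod_{l\ne k}z_l,\qquad\operatorname{Im}\prod_{l\ne k}z_l,\qquad\operatorname{Re}z_{k+1}$$
are linearly independent. This gives rank $4$, and the diagonal summand adds $r-4$.

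Let $\mathcal Z_t$ be obtained from $\mathcal F$ by multiplying each entry by $t$ once for each of its light indices. Put $\mathcal A_t=\max(\mathcal Z_t,0)$.

*Step 2: the unfoldings.* A mode-$k$ fiber whose fixed indices are all light meets $\Lambda$ in exactly one position $\theta^*$. Add $2\alpha t^ms_k(\theta^*)s_k$ to each such fiber of $\mathcal Z_t$. The resulting tensor $\mathcal X$ is nonnegative, and $\operatorname{rank}\mathbf X_k\le r$. Hence
$$d_k(\mathcal A_t)\le\|\mathcal A_t-\mathcal X\|_F\le\|\mathcal Z_t-\mathcal X\|_F=2\alpha N^{m/2}t^m.$$

*Step 3: the lower bound.* Suppose that $d(\mathcal A_t)=o(t)$ along a sequence $t\to0$. Undo the scaling in a best approximation of $\mathcal A_t$. This gives nonnegative tensors $\mathcal F'$ of multilinear rank at most $r$ that converge to $\mathcal F$ on all entries with at most one light index.

Multiply the all-heavy columns of $\mathbf F'_k$ by a right inverse of $\mathbf M_k$. The result tends to $\mathbf U_k$, so for small $t$ it is a basis of the whole column space of $\mathbf F'_k$. After a change of basis tending to the identity, it has the form $[\mathbf B'_k,\ s'_k]$, where $\mathbf B'_k$ is the identity and $s'_k$ is zero on the heavy rows. For small $t$, $s'_k$ has sign $s_k$ on the light rows.

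Expand $\mathcal F'=\mathcal P+\mathcal Q$ in the product of these bases, where $\mathcal P$ collects the terms with at most one of the factors $s'_1,\dots,s'_m$. The coefficients of the terms with no such factor are the all-heavy entries of $\mathcal F'$. The coefficients of the terms whose only such factor is $s'_k$ are then determined by the entries with light index $\theta=0$ in mode $k$ and heavy indices elsewhere. As $s'_k(0)\to1$, all these coefficients converge to those of $\mathcal F$.

Thus $\mathcal P\to\mathcal F$, and $\mathcal P<0$ on $\Lambda$ for small $t$. Since $\mathcal F'\ge0$, it follows that $\mathcal Q>0$ on $\Lambda$. We reach a contradiction by showing that
$$\sum_{\theta\in\Lambda}\frac{\mathcal Q(\theta)}{\prod_j|s'_j(\theta_j)|}=0 .$$
After the division, each term of $\mathcal Q$ equals $s_k(\theta_k)s_l(\theta_l)$ times a function of the other coordinates, for some $k<l$. Adding $2^{l-1}$ to $\theta_l$ and subtracting it from $\theta_k$ permutes $\Lambda$, reverses $s_l$ and preserves $s_k$. Each term therefore sums to zero. $\square$

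The proof of (i) uses only the unconstrained errors in (1). Part (ii) shows that nonnegativity of the matrix approximations does not improve the exponent at all.

### 2.2 The Proposed Algorithm

We now start from approximate factorizations $\mathbf A_k\approx\mathbf W_k\mathbf H_k$ with nonnegative factors. The idea is to divide the rows of $\mathbf W_k$ into a few pieces. On each piece the rows should be almost proportional, and no row should be an outlier. A row may be shared among several pieces.

The following lemma deals with the outliers. It combines maximal volume bases, also known as barycentric spanners [2], with a count of volume decreases in the spirit of Dunagan and Vempala [8].

**Lemma 1.** *Let $\mu$ be a positive measure on a finite set $I$, and let $g:I\to\{1,\dots,D\}^r$. Then $\mu$ is a sum of at most $r(1+r\log_2(rD))$ nonzero measures $\nu\ge0$, each satisfying*
$$\max_{x\in\operatorname{supp}\nu}|\langle g(x),h\rangle|\le2r\Big(\frac1{\nu(I)}\sum_x\nu(x)\langle g(x),h\rangle^2\Big)^{1/2}\quad\text{for all }h\in\mathbb R^r. \tag{2}$$

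*Proof.* We remove mass from $\mu$ in steps. At step $t$, let $S_t$ be the support of the remaining measure, and let $p_t$ be the dimension of the span of $g(S_t)$. Choose $B_t\subset S_t$ with $p_t$ elements to maximize the $p_t$-dimensional volume $v_t$ of the parallelepiped spanned by $g(B_t)$. Subtract the largest possible multiple of the counting measure on $B_t$. The support shrinks at each step, so the process ends.

The number $v_t^2$ is a nonzero integer Gram determinant, so $1\le v_t\le(rD)^r$. Group the steps by the pair $(p_t,\lfloor\log_2v_t\rfloor)$, and let $\nu$ be the total measure removed in one group. The number of groups is as claimed.

Let $s,t$ be steps in this group, and let $x\in B_s$. The spans of $g(S_s)$ and $g(S_t)$ are nested and have equal dimension, so they coincide. Replacing an element of $B_t$ by $x$ gives vectors indexed by $S_{\min(s,t)}$, whose volume is at most $v_{\min(s,t)}\le2v_t$. By Cramer's rule, the coordinates of $g(x)$ in the basis $g(B_t)$ lie in $[-2,2]$. Consequently
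$$\langle g(x),h\rangle^2\le4r^2\,\frac1{p_t}\sum_{b\in B_t}\langle g(b),h\rangle^2 .$$
The measure $\nu/\nu(I)$ is a mixture of the uniform distributions on the sets $B_t$ of the group. Averaging over $t$ gives (2). $\square$

For a tolerance $\delta\in(0,1/2]$, set
$$D=\lceil r\sqrt m/\delta\rceil,\qquad\beta=2r,\qquad\gamma=(\beta\sqrt r)^{-m},\qquad\eta=\frac{\gamma}{\sqrt m\,\beta^m}. \tag{3}$$

---

**Algorithm 1.** NTD from NMFs of the unfoldings

**Input:** $\mathcal A\ge0$, a tolerance $\delta$, and pairs $\mathbf W_k,\mathbf H_k\ge0$ of inner dimension $r$.

Carry out Steps 1–5 for each mode $k$.

1. **Normalize.** Replace $\mathbf W_k\mathbf H_k$ by its scalar multiple nearest to $\mathbf A_k$. Rescale the factors so that the nonzero rows of $\mathbf H_k$ have unit norm. Set to zero the columns of $\mathbf W_k$ that correspond to zero rows of $\mathbf H_k$.
2. **Round.** Let $w_k(x)$ be the largest entry in row $x$ of $\mathbf W_k$, and let $I_k=\{x:w_k(x)>0\}$. For $x\in I_k$ and $1\le a\le r$, put
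$$g_k(x)_a=\max\{1,\lceil D\,\mathbf W_k(x,a)/w_k(x)\rceil\}.$$
3. **Form cells.** Partition $I_k$ according to the first $a$ with $g_k(x)_a=D$ and the integers $\lfloor\log_{1+\eta}g_k(x)_b\rfloor$ for $b\ne a$.
4. **Form pieces.** On each cell, split the measure $\mu_k(x)=w_k(x)^2$ by Lemma 1. Call the resulting measures the *pieces* of mode $k$.
5. **Form columns.** For each piece $\nu$, consider the space of functions $\langle g_k(\cdot),h\rangle$ on $\operatorname{supp}\nu$. Choose a basis $\varphi_0=1,\varphi_1,\dots$ that is orthonormal for $\nu/\nu(I_k)$. Append to $\mathbf U_k$ the columns
$$x\mapsto\frac{\nu(x)}{w_k(x)}\big(\beta\pm\varphi_j(x)\big),$$
extended by zero outside $\operatorname{supp}\nu$.

**Output:** $\mathcal Y=\mathcal S\times_1\mathbf U_1\cdots\times_m\mathbf U_m$, where $\mathcal S\ge0$ minimizes $\|\mathcal A-\mathcal Y\|_F$.

---

The space in Step 5 contains the constants, because one coordinate of $g_k$ equals $D$ throughout a cell. The columns are nonnegative by (2). For fixed $r$, the maximal volume bases in mode $k$ can be found with $O(n_k^{r+1})$ determinant evaluations. The core solves a convex nonnegative least squares problem.

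## 3 The Error Analysis

**Theorem 2.** *Let $\mathcal A\ge0$ and $\delta\in(0,1/2]$. Let $\mathbf W_k,\mathbf H_k\ge0$ have inner dimension $r$, and put $\varepsilon_k=\|\mathbf A_k-\mathbf W_k\mathbf H_k\|_F$. Algorithm 1 returns an NTD $\mathcal Y$ of size at most $C_{m,r}\log^r(1/\delta)$ such that*
$$\|\mathcal A-\mathcal Y\|_F\le\Big(\sum_{k=1}^m\varepsilon_k^2\Big)^{1/2}+\delta\|\mathcal A\|_F .$$
*The constant $C_{m,r}$ depends only on $m$ and $r$.*

The factorizations need not be optimal or related to one another. No assumption is made on their conditioning or on the size of the errors $\varepsilon_k$.

The proof treats one product of pieces at a time. It uses twice the inequality behind (1): commuting orthogonal projectors $Q_1,\dots,Q_m$ satisfy
$$\|v-Q_1\cdots Q_mv\|^2\le\sum_k\|v-Q_kv\|^2, \tag{4}$$
as one sees in a common eigenbasis. It also uses the fact that tensors near a constant are sums of nonnegative products. This is the idea behind the separability of nearly maximally mixed quantum states [4].

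**Lemma 2.** *Let $\beta,\gamma,\eta$ be as in (3). For $k=1,\dots,m$, let $V_k$ be a space of functions on a finite probability space with full support. Suppose that $\dim V_k\le r$, that $1\in V_k$, and that $\|f\|_\infty\le\beta\|f\|_2$ on $V_k$. Let $\varphi_{k,0}=1,\varphi_{k,1},\dots$ be an orthonormal basis of $V_k$.*

*Let $a,\xi_1,\dots,\xi_m$ be nonnegative functions on the product space. Suppose that every mode-$k$ fiber $f$ of $\xi_k$ belongs to $V_k$ and satisfies $\max f\le(1+\eta)\min f$. Then some nonnegative linear combination $y$ of the products $\prod_k(\beta\pm\varphi_{k,j_k})$ satisfies*
$$\|a-y\|_2^2\le\sum_k\|a-\xi_k\|_2^2 .$$

*Proof.* Let $\Pi_k$ be the orthogonal projection onto $V_k$ in the $k$-th variable, and let $E_k$ be the expectation in that variable. All these projectors commute. Write $\Pi=\prod_k\Pi_k$, $E=\prod_kE_k$ and $V=V_1\otimes\cdots\otimes V_m$. Consider the circular cone
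$$\Gamma=\{v\in V:\ \|v-Ev\|_2\le\gamma\,Ev\}.$$

*Step 1: every element of $\Gamma$ has the required form.* Write $v\in\Gamma$ as $c_0+\sum_{J\ne0}c_J\varphi_J$, where $\varphi_J=\prod_k\varphi_{k,j_k}$. By Cauchy–Schwarz,
$$\sum_{J\ne0}|c_J|\le r^{m/2}\gamma c_0=\beta^{-m}c_0 .$$
Hence $v$ is a nonnegative combination of $1$ and the functions $\beta^m\pm\varphi_J$. The function $1$ is a positive multiple of $\prod_k(\beta+\varphi_{k,0})$. For $\sigma=\pm1$, summing over signs $\sigma_k=\pm1$ gives
$$\beta^m+\sigma\varphi_J=2^{1-m}\sum_{\sigma_1\cdots\sigma_m=\sigma}\ \prod_k(\beta+\sigma_k\varphi_{k,j_k}).$$

*Step 2: the projection $z=\Pi a$ is close to $\Gamma$.* Put $b_k=\|\Pi_ka-\xi_k\|_2$ and $b=(\sum_kb_k^2)^{1/2}$. We show that $\operatorname{dist}(z,\Gamma)\le b$.

The hypothesis on $V_k$ means that $\sum_j\varphi_{k,j}^2\le\beta^2$ pointwise. Thus $\|v\|_\infty\le\beta^m\|v\|_2$ on $V$. By duality, $\|\Pi f\|_2\le\beta^m\|f\|_1$ for every $f$.

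The hypothesis on the fibers gives $|(I-E_k)\xi_k|\le\eta E_k\xi_k$ pointwise. Therefore $z_k=\Pi\xi_k$ satisfies
$$\|(I-E_k)z_k\|_2\le\beta^m\eta\,E\xi_k=\frac\gamma{\sqrt m}\,Ez_k .$$
The difference $u=z-z_k=\Pi(\Pi_ka-\xi_k)$ has norm at most $b_k$. Since $Eu$ and $(I-E_k)u$ are projections of $u$ onto orthogonal subspaces,
$$\|(I-E_k)z\|_2\le\frac\gamma{\sqrt m}Ez+\gamma|Eu|+\|(I-E_k)u\|_2\le\frac\gamma{\sqrt m}Ez+\sqrt{1+\gamma^2}\,b_k .$$
Apply (4) to the projectors $E_k$, and then the triangle inequality in $\mathbb R^m$. This gives
$$\|z-Ez\|_2\le\gamma\,Ez+\sqrt{1+\gamma^2}\,b .$$
Since $Ez=Ea\ge0$, the distance from $z$ to the circular cone is
$$\operatorname{dist}(z,\Gamma)=\frac{\max\{0,\ \|z-Ez\|_2-\gamma Ez\}}{\sqrt{1+\gamma^2}}\le b .$$

*Step 3: the errors add.* Let $y$ be the point of $\Gamma$ nearest to $z$. By Pythagoras and (4) for the projectors $\Pi_k$,
$$\|a-y\|_2^2=\|a-z\|_2^2+\|z-y\|_2^2\le\sum_k\big(\|a-\Pi_ka\|_2^2+b_k^2\big).$$
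Since $\Pi_k\xi_k=\xi_k$, the $k$-th summand equals $\|a-\xi_k\|_2^2$. $\square$

*Proof of Theorem 2.* Each mode has at most $r(1+\log_{1+\eta}D)^{r-1}$ cells. Each cell has at most $r(1+r\log_2(rD))$ pieces, and each piece gives at most $2r$ columns. Since $\eta$ depends only on $m$ and $r$, the size bound follows. It remains to find one nonnegative core with the stated error.

*Rounding.* The scalar in Step 1 of the algorithm is nonnegative. That step does not increase $\varepsilon_k$, and it ensures $\|\mathbf W_k\mathbf H_k\|_F\le\|\mathcal A\|_F$. By nonnegativity, row $x$ of $\mathbf W_k\mathbf H_k$ has norm at least $w_k(x)$. Hence $\sum_xw_k(x)^2\le\|\mathcal A\|_F^2$.

Replace each row $x\in I_k$ of $\mathbf W_k$ by $w_k(x)g_k(x)/D$. Let $\mathcal X^{(k)}$ be the tensor whose $k$-th unfolding is the new product. Row $x$ of the product changes by at most $rw_k(x)/D$ in norm. Thus $\|\mathcal A-\mathcal X^{(k)}\|_F\le\varepsilon_k+\delta\|\mathcal A\|_F/\sqrt m$, and it suffices to construct $\mathcal Y$ with
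$$\|\mathcal A-\mathcal Y\|_F^2\le\sum_k\|\mathcal A-\mathcal X^{(k)}\|_F^2. \tag{5}$$

*Approximation on one block.* On $\Omega=I_1\times\cdots\times I_m$, define
$$w(i)=\prod_kw_k(i_k),\qquad\mu=w^2,\qquad a=\mathcal A/w,\qquad\xi_k=\mathcal X^{(k)}/w .$$
A *block* is a product measure $\nu=\nu_1\otimes\cdots\otimes\nu_m$, where $\nu_k$ is a piece of mode $k$. The blocks sum to $\mu$.

Every mode-$k$ fiber of $\xi_k$ has the form $\langle g_k(\cdot),h\rangle$ with $h\ge0$. On a cell, each coordinate of $g_k$ varies by a factor of at most $1+\eta$, and hence so does this fiber. Together with (2), this verifies the hypotheses of Lemma 2 for each block, normalized to mass one. We obtain functions $y_\nu$, extended by zero outside $\operatorname{supp}\nu$, with
$$\|a-y_\nu\|_{L^2(\nu)}^2\le\sum_k\|a-\xi_k\|_{L^2(\nu)}^2 .$$

*Assembly.* Let $y=\sum_\nu(\nu/\mu)\,y_\nu$. The weights $\nu/\mu$ are nonnegative and sum to one at each point, so convexity gives
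$$\|a-y\|_{L^2(\mu)}^2\le\sum_\nu\|a-y_\nu\|_{L^2(\nu)}^2\le\sum_k\|a-\xi_k\|_{L^2(\mu)}^2. \tag{6}$$
Set $\mathcal Y=wy$ on $\Omega$ and $\mathcal Y=0$ elsewhere. Since $w\nu/\mu=\prod_k\nu_k/w_k$, this tensor is a nonnegative combination of products of columns of $\mathbf U_1,\dots,\mathbf U_m$.

Inequality (6) is (5) restricted to $\Omega$. At an index outside $\Omega$, both $\mathcal Y$ and some $\mathcal X^{(k)}$ vanish, so (5) holds there entry by entry. This proves (5). $\square$

An NTD of size $r$ gives an NMF of every unfolding with the same error. Theorem 2 therefore reduces NTD to $m$ independent matrix problems, in the following sense.

**Corollary 1.** *If $\varepsilon_k\le K\,d_k^+(\mathcal A)$ for all $k$, then the output $\mathcal Y$ of Algorithm 1 satisfies*
$$\|\mathcal A-\mathcal Y\|_F\le K\sqrt m\,\|\mathcal A-\mathcal X\|_F+\delta\|\mathcal A\|_F$$
*for every NTD $\mathcal X$ of size $r$.*

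## 4 Worst-Case Results

### 4.1 Compared Models

If the unfoldings have only nonnegative approximations of rank $r$, a standard net argument gives a bound of polynomial size.

**Proposition 1.** *For every $\mathcal A\ge0$ and $\delta\in(0,1/2]$, there is an NTD $\mathcal Y$ of size $O_{m,r}(\delta^{-(r-1)})$ with*
$$\|\mathcal A-\mathcal Y\|_F\le\Big(\sum_kd_k(\mathcal A)^2\Big)^{1/2}+\delta\|\mathcal A\|_F .$$

*Proof.* Write the tensor $\mathcal Z$ in (1) with orthonormal factors. Rotate each nonzero row of each factor, keeping its length, to the nearest direction in a $\tau$-net of the unit sphere. The net can be chosen with $O_r(\tau^{-(r-1)})$ points. The new tensor $\mathcal Z'$ satisfies
$$\|\mathcal Z-\mathcal Z'\|_F\le\big((1+\tau\sqrt r)^m-1\big)\|\mathcal A\|_F,$$
which is at most $\delta\|\mathcal A\|_F$ for $\tau=\delta/(2m\sqrt r)$. The tensor $\mathcal Y=\max(\mathcal Z',0)$ is at least as close to $\mathcal A$ as $\mathcal Z'$ is. It is an NTD with one column for each net point: that column contains the lengths of the rows assigned to the point. $\square$

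The next theorem shows that the growth rates in Proposition 1 and Theorem 2 are both of the right type. This remains true if an arbitrary constant factor is allowed in the error, and if $\mathcal Y$ need only have nonnegative entries.

**Theorem 3.** *Fix $m\ge3$, $r\ge3$ and $K\ge1$. There is $c>0$ such that the following statements hold for all sufficiently small $\delta>0$.*

(i) *There is $\mathcal A\ge0$ such that every $\mathcal Y\ge0$ with*
$$\|\mathcal A-\mathcal Y\|_F\le K\max_kd_k(\mathcal A)+\delta\|\mathcal A\|_F$$
*has an unfolding of rank at least $c\,\delta^{-\frac{2(m-2)}{(m-1)(m+2)}}$.*

(ii) *Let $\lambda=r-2$ if $m\ge4$, and $\lambda=\lfloor(r-1)/2\rfloor$ if $m=3$. There is $\mathcal A\ge0$ such that every $\mathcal Y\ge0$ with*
$$\|\mathcal A-\mathcal Y\|_F\le K\max_kd_k^+(\mathcal A)+\delta\|\mathcal A\|_F$$
*has an unfolding of rank at least $c\,(\log(1/\delta))^{\lambda(m-2)/(m-1)}$.*

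### 4.2 Tensors with a Negative Diagonal

Both examples come from low rank tensors that are negative only on the diagonal. A single unfolding can repair the diagonal by changing a few fibers. A correction of low multilinear rank must be much larger.

**Lemma 3.** *If $\mathcal T\in\mathbb R^{N\times\cdots\times N}$ has multilinear rank at most $R$ and all its diagonal entries are at least $1$, then*
$$\|\mathcal T\|_F^2\ge\frac{N^m}{4(2m)^{m-2}R^{m-1}} .$$

*Proof.* Let $\mathbf P_k$ be the orthogonal projector onto the column space of $\mathbf T_k$. Its trace is at most $R$. Hence the set
$$J=\{i:\ \mathbf P_k(i,i)\le2mR/N\text{ for all }k\}$$
has at least $N/2$ elements. By positive semidefiniteness, $|\mathbf P_k(i,j)|\le2mR/N$ for $i,j\in J$.

Let $\mathcal D$ be the diagonal tensor whose diagonal is the indicator of $J$, and put $\mathcal D'=\mathcal D\times_1\mathbf P_1\cdots\times_m\mathbf P_m$. Then $\langle\mathcal T,\mathcal D'\rangle=\langle\mathcal T,\mathcal D\rangle\ge N/2$, while
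$$\|\mathcal D'\|_F^2=\sum_{i,j\in J}\prod_k\mathbf P_k(i,j)\le\Big(\frac{2mR}N\Big)^{m-2}\|\mathbf P_1\|_F\|\mathbf P_2\|_F\le\Big(\frac{2mR}N\Big)^{m-2}R .$$
The claim follows from Cauchy–Schwarz. $\square$

*Proof of Theorem 3.* In each case we construct an $N\times\cdots\times N$ tensor $\mathcal Z$ of multilinear rank at most $r$ that equals $-1$ on the diagonal and is nonnegative elsewhere. We take $\mathcal A=\max(\mathcal Z,0)$.

For a constant $\kappa\ge1$, let $\mathcal X^{(k)}$ be obtained from $\mathcal Z$ by adding $\kappa$ to every entry whose indices in the modes other than $k$ all agree. There are $N^2$ such entries, so $\|\mathcal A-\mathcal X^{(k)}\|_F\le\kappa N$.

Suppose that each $\mathcal X^{(k)}$ is feasible for the matrix problem in question, and that $\delta\|\mathcal A\|_F\le N$. Any $\mathcal Y$ as in the theorem then satisfies $\|\mathcal Y-\mathcal Z\|_F\le(K\kappa+2)N$. If $\mathcal Y$ has multilinear rank at most $R$, Lemma 3 applied to $\mathcal Y-\mathcal Z$ gives
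$$R+r\ge c'N^{(m-2)/(m-1)}, \tag{7}$$
where $c'>0$ depends only on $m$, $K$ and $\kappa$.

*Case (i).* We use a shifted tensor version of the distance matrices of Beasley and Laffey [3]:
$$\mathcal Z(i_1,\dots,i_m)=\sum_{k<l}(i_k-i_l)^2-1,\qquad1\le i_k\le N .$$
Take $\kappa=1$. Then $\mathcal X^{(k)}\ge0$. The mode-$k$ fibers of $\mathcal Z$ and $\mathcal X^{(k)}$ are quadratic polynomials in $i_k$, so their $k$-th unfoldings have rank at most $3$. Since $\|\mathcal A\|_F\le m^2N^{2+m/2}$, we may take $N=\lfloor(m^2\delta)^{-2/(m+2)}\rfloor$. Now (7) gives (i).

*Case (ii).* Let $L$ be a positive integer. We choose an index set $H\subset\mathbb Z^p$ with $p\le r-1$, and a directed graph $G$ on the modes.

- If $m\ge4$, let $p=r-1$. The set $H$ consists of the vectors with coordinate sum zero whose first $p-1$ coordinates lie in $\{0,\dots,L-1\}$. The edges of $G$ are the pairs $(k,l)$ with $k\le2<l$.
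- If $m=3$, let $p=2\lambda$ and $H=\{(x,-x):x\in\{0,\dots,L-1\}^\lambda\}$. The graph $G$ is a directed triangle.

In both cases $N=|H|=L^\lambda$. The underlying undirected graph is connected and stays connected when any one vertex is deleted.

Let $q$ be the number of edges, put $\kappa=pq+1$, and define
$$P(x,y)=\sum_{a=1}^p\kappa^{x_a-y_a},\qquad\mathcal Z(x^1,\dots,x^m)=\sum_{(k,l)\in G}P(x^k,x^l)-\kappa .$$
We have $P(x,x)=p$. If $x\ne y$, then some $x_a-y_a\ge1$ because both coordinate sums vanish, so $P(x,y)\ge\kappa$. Thus $\mathcal Z$ equals $-1$ on the diagonal and is nonnegative elsewhere.

Consider a mode-$k$ fiber of $\mathcal Z$ as a function of $x\in H$. The edges leaving $k$ contribute a nonnegative combination of the functions $\kappa^{x_a}$. The edges entering $k$ contribute a nonnegative combination of the functions $\kappa^{-x_a}$. For $m\ge4$ only one kind of edge occurs at $k$, and for $m=3$ the two families of functions coincide. So $p$ fixed positive functions suffice.

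The rest of the fiber is a constant, namely the sum over the edges that avoid $k$, minus $\kappa$. This constant is always at least $-\kappa$. If the fixed indices do not all agree, then some edge avoiding $k$ joins two different indices, and the constant is nonnegative.

It follows that $\mathcal Z$ has multilinear rank at most $p+1\le r$, and that the $k$-th unfolding of $\mathcal X^{(k)}$ has an exact NMF with $p+1$ factors. Finally,
$$\|\mathcal A\|_F\le N^{m/2}pq\,\kappa^{pL}\le\exp(C'L)$$
for a constant $C'$ depending on $m$ and $r$. Take $L=\lfloor\log(1/\delta)/C'\rfloor$. Now (7) gives (ii). $\square$

The same proof shows that the term $\delta\|\mathcal A\|_F$ cannot be removed from Theorem 2. With $\delta=0$, inequality (7) forces rank of order at least $N^{(m-2)/(m-1)}$ for some $N\times\cdots\times N$ tensors, already when $r=3$.

## 5 Conclusion

We have studied how well the $m$ matrix problems underlying the NLRT model control the tensor problem. At the same rank they control it only with Hölder exponent $1/m$, and recovering the HOSVD bound costs a rank polynomial in $1/\delta$. Nonnegative factorizations of the unfoldings give the HOSVD bound at polylogarithmic cost, with a nonnegative core and nonnegative factors.

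For $m\ge4$ and $r\ge3$, the optimal power of the logarithm lies between $(r-2)(m-2)/(m-1)$ and $r$. Its exact value remains open, as does the sharp exponent in Theorem 1 for $r=2,3$. Our constant $C_{m,r}$ is of order $(2r)^{O(mr)}$, and it would have to be reduced considerably for Algorithm 1 to be practical.
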